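# The size of linear programs for preemptive parallel machine scheduling with ordered completion times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ preemptive jobs on $m$ identical machines, with completion times in the same order as the release dates. Prot, Bellenguez-Morineau and Lahlou handle this setting by a linear program with $O(nm)$ variables and constraints. For $n\ge 2m\ge 4$, we determine how far this size can be reduced, up to a power of $\log m$. Every uncapacitated flow formulation that is valid for all data needs $\Omega(nm)$ arcs, and this is tight. Every linear formulation needs $\Omega(n\log m)$ inequalities, even for one fixed instance without release dates. Finally, we construct an exact formulation with $O(n\log^{11}m)$ variables and constraints. This last result is asymptotic, and it does not give a near-linear bound on nonzero coefficients or running time.

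## 1. Introduction

### 1.1. Definition of the problem

Jobs $1,\dots,n$ have processing times $p_j\ge0$ and release dates $0\le r_1\le\dots\le r_n$. They are processed with preemption on $m$ identical machines, and no job uses two machines at once. A vector $C\ge r$ is *feasible* if some schedule processes each job $j$ entirely within $[r_j,C_j]$. Let
$$K_{n,m}=\{(r,p,C)\in\mathbb R_+^{3n}:\ r_1\le\dots\le r_n,\ \ C_1\le\dots\le C_n,\ \ C\text{ is feasible for }(r,p)\}.$$
Suppose that $f$ is regular (non-decreasing) and that $P|pmtn,r_j|f$ has an optimal schedule with $C_1\le\dots\le C_n$. Then the problem amounts to fixing $r$ and $p$ and minimizing $f(C)$ over $K_{n,m}$.

A *formulation* of $K_{n,m}$ is a system of linear equations and inequalities, in $(r,p,C)$ and auxiliary variables, whose projection is $K_{n,m}$. We ask how small a formulation can be.

### 1.2. Related works

For a fixed $C$, feasibility is a maximum flow problem (Horn, 1974). When $C$ varies, so does the interleaving of the $C_j$ with the $r_j$, and Horn's network changes. Baptiste et al. (2007) avoid this difficulty for $P|pmtn,r_j,p_j=p|\sum C_j$ with a linear program of size $O(nm)$.

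Prot et al. (2013) extend that program to arbitrary processing times and more general criteria through *permutation flow shop-like* schedules. They put forward its size as one of its two advantages over a more general program of Kravchenko and Werner, which has size $O(n^3m)$. We know of no earlier formulation of $K_{n,m}$ of size $o(nm)$, and of no earlier superlinear lower bound.

Our tools come from the theory of extended formulations. Yannakakis (1991) relates formulations to nonnegative factorizations, and Faenza et al. (2015) interpret these as randomized protocols. Goemans (2015) shows that the smallest formulation of the permutahedron has size $\Theta(n\log n)$, and we borrow his face-counting argument. Fiorini and Pashkovich (2015) prove lower bounds for uncapacitated flow formulations. We use their model and, like them, exchange parts of paths. In scheduling, Tiwary et al. (2019) study formulation sizes for non-preemptive makespan problems. We also use standard polynomial fingerprints, composed in two rounds in the spirit of Wegman and Carter (1981).

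### 1.3. Contribution of the paper

For $n\ge2m\ge4$ we obtain the following bounds. Logarithms are in base 2.

| Class of formulations | Lower bound | Upper bound |
|---|---|---|
| Uncapacitated flows | $\Omega(nm)$ (Theorem 1) | $O(nm)$ |
| All linear systems | $\Omega(n\log m)$ (Theorem 2) | $O(n\log^{11}m)$ (Theorem 4) |

Thus the smallest formulation has size $n(\log m)^{\Theta(1)}$, while flow formulations cannot improve on the size obtained by Prot et al.

Section 2 describes $K_{n,m}$, and Section 3 proves the lower bounds. Section 4 contains the main construction, which Section 5 turns into a formulation. Section 6 draws the consequences for classical criteria, and Section 7 concludes.

## 2. A description by states

We write $[\,\cdot\,]$ for the indicator of a condition and $x^+=\max(x,0)$. Except for time intervals, all intervals consist of integers.

**Definition 1.** A *state* is a triple $\omega=(a,b,X)$ with $0\le a\le b\le n$, $X\subseteq(a,b]$ and $|X|\le m$. Its vector $v(\omega)=(r,p,C)$ is given by
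$$r_j=[b<j],\qquad p_j=[j\in X],\qquad C_j=[a<j].$$

A state describes an instant at which $a$ jobs are finished, $b$ jobs have been released, and the jobs of $X$ are running.

For a set of jobs $A=\{j_1<\dots<j_k\}$ and $S\subseteq\{1,\dots,k-m\}$, define the linear form
$$F_{A,S}(r,p,C)=\sum_{j\in A}(C_j-r_j-p_j)-\sum_{s\in S}(C_{j_s}-r_{j_{s+m}}).$$
Put $A(x)=|A\cap[1,x]|$ and $\varphi(x)=|S\cap(-\infty,x]|$. At a state we have $C_{j_s}=[A(a)<s]$ and $r_{j_{s+m}}=[A(b)-m<s]$. Hence
$$F_{A,S}(v(\omega))=|(A\cap(a,b])\setminus X|+\varphi(A(a))-\varphi(A(b)-m).\tag{1}$$

**Lemma 1.** *The following are equivalent:*

1. *$(r,p,C)\in K_{n,m}$;*
2. *$(r,p,C)$ is a nonnegative combination of the vectors $v(\omega)$;*
3. *$r,p,C$ are nonnegative, $r$ and $C$ are non-decreasing, and $F_{A,S}(r,p,C)\ge0$ for all $A,S$.*

*Moreover, $\Pi_{n,m}=K_{n,m}\cap\{C_n\le1\}$ is the convex hull of the vectors $v(\omega)$.*

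**Proof.** Assume 1 and take a schedule. At time $\tau$, let $a=|\{j:C_j\le\tau\}|$, let $b=|\{j:r_j\le\tau\}|$, and let $X$ be the set of running jobs. Integrating $v(a,b,X)$ over $[0,H)$, for any $H\ge C_n$, gives $(r,p,C)$. This proves 2.

Statement 2 implies 3 by (1), because
$$\varphi(A(b)-m)-\varphi(A(a))\le (A(b)-A(a)-m)^+\le|(A\cap(a,b])\setminus X|.$$

Assume 3. Singletons $A$ give $C_j\ge r_j+p_j$. For any $A$, let $N(\tau)$ count the jobs $j\in A$ with $r_j\le\tau<C_j$. These jobs are consecutive in $A$, so
$$\int (N-m)^+=\sum_{s=1}^{k-m}(C_{j_s}-r_{j_{s+m}})^+.$$
If $S$ indexes the positive terms, then $F_{A,S}\ge0$ reads $\sum_{j\in A}p_j\le\int\min(m,N)$. These inequalities, over all $A$, are the cut conditions of the network of Horn (1974), and they characterize feasibility. This proves 1.

The last assertion follows by taking $H=1$. ∎

**Remark 1.** The program of Prot et al. has a starting time $t_j^l\ge0$ and a duration $p_j^l\ge0$ for job $j$ on machine $l$. With the equation defining $C_j$ relaxed to an inequality, it reads
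$$\sum_l p_j^l=p_j,\quad r_j\le t_j^m,\quad t_j^{l+1}+p_j^{l+1}\le t_j^l,\quad t_j^l+p_j^l\le t_{j+1}^l,\quad t_j^1+p_j^1\le C_j.$$
Together with the sign and order constraints on $r$ and $C$, this is a formulation of $K_{n,m}$. Indeed, every solution is a schedule. Conversely, the system is homogeneous and every $v(\omega)$ extends to a solution: with $l_j=|X\cap[1,j)|$, take $t_j^l=[l\le l_j\text{ or }j>b]$ and $p_j^l=[j\in X\text{ and }l=l_j+1]$.

## 3. Two lower bounds

**Definition 2.** A *flow formulation* is an acyclic network with a source, a sink, and an arbitrary vector of $\mathbb R^{3n}$ on each arc, such that $\Pi_{n,m}$ is the convex hull of the vector sums along source–sink paths.

Equivalently, $\Pi_{n,m}$ is a linear image of the uncapacitated unit flows. Acyclicity is no restriction (Fiorini and Pashkovich, 2015, Lemma 3).

There is a flow formulation with $O(nm)$ arcs. Its nodes are the pairs $(j,l)$ with $0\le j\le n$ and $0\le l\le m$. The state $(a,b,X)$ is the path that enters at $(a,0)$, increases $j$ by one at each step, increases $l$ at the jobs of $X$, and leaves from $(b,|X|)$. The entering arc carries $C$, the leaving arc carries $r$, and the arcs that increase $l$ carry $p$. The flow from $(j-1,l-1)$ to $(j,l)$ plays the role of $p_j^l$ in Remark 1.

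**Theorem 1.** *For $n\ge2m\ge4$, every flow formulation has at least $\lfloor n/(2m)\rfloor\,\lfloor m/2\rfloor^2$ arcs.*

**Proof.** Let $h=\lfloor m/2\rfloor$. For each *block* $g=0,\dots,\lfloor n/(2m)\rfloor-1$ and all $x,y\in[1,h]$, put $c=2mg+h$ and $d=m-x-y$, and select the state
$$a=c-x,\qquad b=c+m+y,\qquad X=(a,c+d]\cup(c+m,b].$$
It has $|X|=m$. We call $(c,c+m]$ the *middle* of the block.

*Edges.* Let $\omega\ne\omega'$ be selected states. We claim that $v(\omega)$ and $v(\omega')$ span an edge of $\Pi_{n,m}$ if the states lie in different blocks, or lie in one block and agree in $x$, $y$ or $d$.

Write the midpoint of the two vectors as a convex combination, with positive weights, of vectors of states $(a'',b'',X'')$. The indicator of any given value of $a''$ or of $b''$ is an affine function of $v$. Hence every state used satisfies
$$a''\in\{a,a'\},\quad b''\in\{b,b'\},\quad X\cap X'\subseteq X''\subseteq X\cup X',\quad |X''|=m.$$

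Suppose that the blocks differ, say $b\le a'$. The pair $(a',b)$ leaves no room for $m$ jobs, so $a''=a'$ implies $b''=b'$. Both conditions have total weight $1/2$, so they are equivalent. The set $X''$ is then forced to be $X$ or $X'$ accordingly.

Suppose that the block is the same. For $j$ outside the middle, the nonnegative form $C_j-r_j-p_j$ vanishes at $\omega$ and $\omega'$. So $X''$ contains all jobs of $(a'',b'']$ outside the middle, and it has $m-x''-y''$ jobs in the middle, where $x''=c-a''$ and $y''=b''-c-m$.

- If $x=x'$ or $y=y'$, then $(x'',y'')$ is $(x,y)$ or $(x',y')$. The middle part of $X''$ lies between two nested sets and has the size of the corresponding one, so it equals that set.
- If $d=d'$, the middle part is fixed. Then $x''+y''=x+y=x'+y'$, which leaves only $(x,y)$ and $(x',y')$.

In all cases only $\omega$ and $\omega'$ are used, which proves the claim.

*Rivals.* Each $v(\omega)$ is a vertex of $\Pi_{n,m}$, so it is the sum along some path $P_\omega$. Call a selected state $\omega'\neq\omega$ a *rival* of $\omega$ if it lies in another block or has $d'\ge d$. Of any two selected states, one is a rival of the other. It therefore suffices to find on each $P_\omega$ an arc that no rival's path uses, since these arcs are then distinct.

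Fix $\omega$. The functions
$$h_1=[a'\ne a],\qquad h_2=[b'\ne b],\qquad h_3=[c+d+1\in X']$$
of a state $(a',b',X')$ extend to affine maps $\Pi_{n,m}\to[0,1]$, and all three vanish at $\omega$. At a rival, at most one of them vanishes. If one does, the rival spans an edge with $\omega$.

Let $u$ be a node shared by $P_\omega$ and the path of a rival $\omega'$. Let $\Delta_i(u,\omega')$ be the value of $h_i$ on the path that follows $P_{\omega'}$ up to $u$ and $P_\omega$ afterwards. We use two facts.

- Suppose that the paths of two rivals $\omega',\omega''$ pass through $u$ and that $h_i(\omega')=h_i(\omega'')=1$. Following $P_{\omega'}$ to $u$ and then $P_{\omega''}$ gives $h_i=1+\Delta_i(u,\omega')-\Delta_i(u,\omega'')\le1$. By symmetry, $\Delta_i(u,\omega')=\Delta_i(u,\omega'')$.
- Suppose that some $h_i$ vanishes at $\omega'$. The two paths obtained by exchanging the initial parts of $P_\omega$ and $P_{\omega'}$ at $u$ have vectors summing to $v(\omega)+v(\omega')$, so both vectors lie on the edge. Hence the two other values $\Delta_{i'}(u,\omega')$, $i'\ne i$, are equal.

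These facts show that the median of $\Delta_1,\Delta_2,\Delta_3$ is the same for all rivals through $u$. Indeed, two rivals with no vanishing $h_i$ have the same triple. A rival with a vanishing $h_i$ has two equal entries, which give its median. It shares both of them with any rival of the first kind, and at least one of them with the two equal entries of any rival of its own kind.

Call this median $\sigma(u)$. If an arc $uu'$ of $P_\omega$ lies on a rival's path, then switching at $u$ or at $u'$ gives the same path, so $\sigma(u)=\sigma(u')$. If every arc of $P_\omega$ were on a rival's path, $\sigma$ would be constant along $P_\omega$. But $\sigma$ is $0$ at the source and $1$ at the sink. ∎

The second bound holds for all linear systems. It allows the system to depend on $r$ and $p$, and it only asks for correct answers under the ordering hypothesis of Prot et al.

**Theorem 2.** *Let $n\ge 2m\ge4$, $r_j=0$ and $p_j=2^j$. Consider a linear system in $C$ and auxiliary variables such that:*

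1. *in every solution, $C$ is feasible;*
2. *for all due dates $d$ for which $\sum T_j$ has an optimal schedule with $C_1\le\dots\le C_n$, minimizing $\sum_j(C_j-d_j)^+$ over the system gives the optimal value.*

*Then the system has at least $(\lfloor n/m\rfloor-1)\log (m!)$ inequalities. In particular, so has every formulation of $K_{n,m}$.*

**Proof.** Take a list $j_1,\dots,j_n$ and start each job in turn on the first available machine. Let $d$ be the vector of completion times.

We claim that $d$ is the lexicographic minimum of all feasible vectors, with coordinates in list order. By induction, a schedule that completes $j_1,\dots,j_{k-1}$ by their dates in $d$ runs them in the same time intervals as the list schedule. These jobs occupy all machines until the starting time of $j_k$ in the list schedule. So $j_k$ cannot finish before $d_{j_k}$, and it finishes at that time only if it too runs in the same interval. This proves the claim.

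Now cut $1,\dots,n$ into consecutive rounds of $m$ jobs, the last one possibly incomplete. Consider the lists that take the rounds in order, with an arbitrary order inside each round. A job is longer than all earlier rounds together, so each machine receives exactly one job of each full round. It follows that $2^j\le d_j<2^{j+1}$, so $d$ is increasing. From the second round on, the machines become available at distinct times. We thus obtain at least $(m!)^{\lfloor n/m\rfloor-1}$ distinct vectors $d$.

Use one of them as due dates. The optimal tardiness is zero, so by 2 the system has a solution with $C\le d$. By 1 and the claim, $C=d$, and $d$ is a vertex of the projection of the system. As in Goemans (2015), distinct vertices have distinct faces as preimages, and $k$ inequalities define at most $2^k$ nonempty faces. ∎

## 4. A small family of events for two counters

**Definition 3.** A family of subsets of a finite set, called *events*, *generates* a function if that function is a nonnegative combination of their indicators.

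In Section 5, each event becomes one variable: the total time during which the state of the schedule belongs to the event. We therefore want few events that generate all the functions (1). This section solves the central case.

A *staircase* is a function $\varphi:\mathbb Z\to\mathbb Z$ whose increments are $0$ or $1$. Put
$$\delta_\varphi(x,y)=(x-y)^++\varphi(y)-\varphi(x).$$

**Theorem 3.** *For $M=2^\lambda\ge2$, there is a family $\mathcal E_\lambda$ of $O(M\lambda^{10})$ subsets of $[0,M)^2$ that generates $(x,y)\mapsto\delta_\varphi(x+k,y+k')$ for every staircase $\varphi$ and all integers $k,k'$. It can be computed in time polynomial in $M$.*

### 4.1. Local estimates

Fix $\varphi$. For an interval $W=[w,w']$, let
$$\mu^+(W)=\varphi(w')-\varphi(w),\qquad \mu^-(W)=w'-w-\mu^+(W),\qquad \nu(W)=\min(\mu^+(W),\mu^-(W)).$$
All three are nonnegative and monotone under inclusion.

A *square* $B=[x_0,x_0+T)\times[y_0,y_0+T)$ has *side* $T$, *offset* $x_0-y_0$ and *centre* $(x_0+y_0+T-1)/2$. It is *near* if $|x_0-y_0|\le4T$, and *far* otherwise. We attach two intervals to it:

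- $W(B)$ is the smallest interval containing both factors of $B$;
- $U(B)$ is the set of integers within distance $3T/2$ of the centre.

Define the truncated function
$$g_B(x,y)=\delta_\varphi(x,y)-\bigl(x-y-4\mu^+(W(B))\bigr)^+-\bigl(y-x-4\mu^-(W(B))\bigr)^+.$$
A function on a square is *simple* if it equals $f_1(x)+f_2(y)+f_3(x-y)$ with $f_1,f_2,f_3\ge0$. In other words, the rows, columns and diagonals of the square generate it.

**Lemma 2.** *Let $B'\subseteq B$ be squares. The following functions are simple on $B'$:*

- *(a) $\delta_\varphi-g_B$ and $g_B-g_{B'}$;*
- *(b) $g_{B'}+\nu(W(B'))$ and $5\nu(W(B'))-g_{B'}$;*
- *(c) $g_B-\nu(U(B'))$, provided that $B'$ is far.*

**Proof.** In (a), both functions are nonnegative and depend only on $x-y$. For (b) and (c) we use a symmetry: exchanging $x$ with $y$, and $\varphi(x)$ with $x-\varphi(x)$, exchanges $\mu^+$ with $\mu^-$ and preserves $\delta$, $g$ and $\nu$.

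(b) Let $W=W(B')=[w,w']$, and assume by symmetry that $\nu:=\nu(W)=\mu^+(W)$. Then $4\mu^-(W)\ge w'-w$, so on $B'$
$$g_{B'}=\psi+\varphi(y)-\varphi(x),\qquad\text{where }\psi=\min((x-y)^+,4\nu).$$
Therefore
$$g_{B'}+\nu=\psi+\mu^+[w,y]+\mu^+[x,w'],\qquad 5\nu-g_{B'}=(4\nu-\psi)+\mu^+[w,x]+\mu^+[y,w'].$$

(c) Let $W=W(B)=[w,w']$ and $U=U(B')=[u,u']$, and assume by symmetry that $B'$ has positive offset. Since $B'$ is far, $U\subseteq[y,x]\subseteq W$ for all $(x,y)\in B'$. Also, the values of $x-y$ on $B'$ are positive and within a factor $2$ of each other. On $B'$ we have
$$g_B=\psi-\mu^+[y,x],\qquad\text{where }\psi=\min(x-y,4\mu^+(W)).$$
If $\psi=x-y$ throughout $B'$, then $g_B=\mu^-[y,u]+\mu^-(U)+\mu^-[u',x]$. Otherwise $\psi\ge2\mu^+(W)$ throughout $B'$, and
$$g_B=(\psi-2\mu^+(W))+\mu^+(W)+\mu^+[w,y]+\mu^+[x,w'].$$
Both $\mu^-(U)$ and $\mu^+(W)$ are at least $\nu(U)$. ∎

### 4.2. Proof of Theorem 3

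The idea is to subdivide the grid repeatedly. Only near squares need further subdivision, but which squares are near depends on $k-k'$, whereas the events must not. We therefore let many squares share events by hashing. A far square is then sometimes mistaken for a near one. Lemma 2(b) bounds the cost of a mistake, and Lemma 2(c) provides a surplus to pay for it. The balance between cost and surplus must itself be generated by few events, which is why we hash in two rounds.

**Proof.** We construct $\mathcal E_\lambda$ by induction on $\lambda$. It will contain all rows, columns and diagonals. It will also generate $g_R$ for every staircase and every square $R$ of side $M$, identified with $[0,M)^2$ by translation. This suffices by Lemma 2(a).

**Base step.** For $\lambda$ below a sufficiently large constant, take all singletons, rows, columns and diagonals.

**Induction step.** Put
$$\lambda'=\lfloor\lambda^{0.54}\rfloor,\qquad L=\lambda-\lambda',\qquad \kappa=\lceil\sqrt\lambda\,\rceil,\qquad \varepsilon=\frac1{15L}.$$
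Choose a prime $q$ between $(2\kappa+2)/\varepsilon$ and twice that number, so $q=O(\lambda^{3/2})$. The *fingerprint* at $\xi\in\mathbb F_q$ of a word $w_1\dots w_l$ over $\mathbb F_q$ is $\sum_iw_i\xi^{i-1}$. Two distinct words of the same length $l\le2\kappa+2$ have equal fingerprints for at most a fraction $\varepsilon$ of the values $\xi$. Below, $\mathbb E$ denotes the average over $\xi,\zeta\in\mathbb F_q$, or over the indicated one.

*Cells and labels.* For $0\le t\le L$, cut $R$ into $4^t$ squares of side $2^{\lambda-t}$, the *cells* of level $t$, indexed by $(i,j)\in[0,2^t)^2$. A cell of level $t<L$ has four *children* at level $t+1$. A cell of level $t$ has the following attributes.

- Its *line* is $i+j$.
- Its *address* is the word of $t$ pairs of binary digits of $(i,j)$, most significant first. We identify these four possible letters with $0,1,2,3\in\mathbb F_q$.
- Its *tag* consists of its line and the last $\min(t,3)$ letters of its address.
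- To form its *compressed address*, cut the address into $k_t=\lfloor(t-3)^+/\kappa\rfloor$ groups of $\kappa$ letters followed by a suffix, and replace each group by its fingerprint at $\xi$. There are at most $\kappa$ groups, and the suffix has between $\min(t,3)$ and $\kappa+2$ letters.
- Its *long label* consists of its line and its compressed address. The long label determines the tag.
- Its *short label* consists of its tag and the fingerprint at $\zeta$ of its compressed address.

The *tail* of a cell of level $t+1$ is its address without the first $k_t$ groups, that is, its parent's suffix followed by one letter. In the compressed address, the tail appears either unchanged or with its first $\kappa$ letters replaced by their fingerprint. We call this its *compressed form*. The definitions give two properties.

- **(H1)** The parent's long label and the child's last letter determine the child's long label and tail.
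- **(H2)** The child's long label and tail determine the parent's long label.

*The events.* For a point $z\in R$, let $B_t$ be its cell of level $t$. Besides rows, columns and diagonals, $\mathcal E_\lambda$ contains the following sets of points $z$.

- **(E1)** For all $t<L$, $\xi$ and $\zeta$: the sets obtained by prescribing the short labels of $B_t$ and $B_{t+1}$, together with the row, the column or the diagonal of $z$ inside $B_{t+1}$.
- **(E2)** For all $t<L$ and $\xi$: the sets obtained by prescribing the long label of $B_t$ and the last letter of $B_{t+1}$.
- **(E3)** For all $\xi$, $\zeta$ and $E\in\mathcal E_{\lambda'}$: the sets obtained by prescribing the short label of $B_L$ and requiring the position of $z$ inside $B_L$ to lie in $E$.

None of these sets depends on $\varphi$ or on the position of $R$.

There are $O(2^t)$ tags at level $t$. So (E1) has $O(Lq^4M)$ sets, and (E3) has $O(q^32^L|\mathcal E_{\lambda'}|)$ sets. The number of sets in (E2) is $O(q^{\kappa+1}4^\kappa2^L)$, which is $O(M)$ because $\sqrt\lambda\log\lambda=o(\lambda')$. With $s(\lambda)=|\mathcal E_\lambda|/2^\lambda$, we get
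$$s(\lambda)\le O(\lambda^7)+O(\lambda^{4.5})\,s(\lambda').$$
Since $4.5+10\cdot0.54<10$, it follows that $s(\lambda)=O(\lambda^{10})$. The construction takes time polynomial in $M$.

*Geometry.* It remains to generate $g_R$. If $R$ is far, $g_R$ is simple by Lemma 2(c), so assume that $R$ is near. Cells of one level and one line have the same centre. We need three more facts.

- **(G1)** The parent of a near cell is near. Indeed, their offsets differ by at most the side of the child.
- **(G2)** Let two cells of side $T$ have the same tag. If one is near, and the other is near or is a child of a near cell, then they coincide. Indeed, their offsets differ by at most $4T+9T$, whereas distinct cells with the same tag have offsets at least $16T$ apart.
- **(G3)** Let $B'$ be a child of $B$. Then $U(B')\subseteq U(B)$, and $W(N)\subseteq U(B)$ for every near cell $N$ with the level and line of $B'$. Indeed, if $B$ has side $T$, the centres of $B$ and $B'$ differ by at most $T/4$, and $W(N)$ extends less than $5T/4$ from the centre of $B'$.

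*A telescoping sum.* Let $N_t$ be the near cell of level $t$ that has the tag of $B_t$, if there is one. It is unique by (G2). Let $z_t$ be the point whose position in $N_t$ is that of $z$ in $B_t$. Define the following functions of $z$:
$$G_t=g_{N_t}(z_t),\qquad \chi_t=[B_t\text{ and }N_t\text{ have equal long labels}],\qquad \theta_t=[B_t\text{ and }N_t\text{ have equal short labels}].$$
All three are $0$ if $N_t$ does not exist. If $\chi_t=1$, then $\theta_t=1$ for every $\zeta$. If $\chi_t=0$, then $\mathbb E_\zeta\theta_t\le\varepsilon$.

Put $\nu_t=\nu(U(B_t))$, $\rho_t=1-t/L$ and
$$\Phi_t=\mathbb E\bigl(\theta_tG_t+\rho_t(1-\chi_t)\nu_t\bigr).$$
Then $\Phi_0=g_R$ and $\Phi_L=\mathbb E(\theta_LG_L)$. Once $\xi$, $\zeta$ and the short label of $B_L$ are fixed, $\theta_LG_L$ is either zero or the function $g_{N_L}$ of the position inside $B_L$. So (E3) generates $\Phi_L$, by induction. It now suffices to generate $\Phi_t-\Phi_{t+1}$ for each $t<L$.

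If $N_t$ exists, let $N'$ be its child containing $z_t$. This child has the tag of $B_{t+1}$. By (G2), either $N'$ is near and $N_{t+1}=N'$, or $N'$ is far and $N_{t+1}$ does not exist. Let $\eta=[N_t\text{ exists and }N'\text{ is far}]$, and put
$$\begin{aligned}
Q&=\eta\,\theta_t\,\nu_{t+1}-5(1-\eta)\,|\theta_t-\theta_{t+1}|\,\nu_t,\\
H&=\theta_tG_t-\theta_{t+1}G_{t+1}-Q,\\
D&=\mathbb E_\zeta Q+\rho_t(1-\chi_t)\nu_t-\rho_{t+1}(1-\chi_{t+1})\nu_{t+1}.
\end{aligned}$$
Then $\Phi_t-\Phi_{t+1}=\mathbb EH+\mathbb E_\xi D$.

*The events (E1) generate $H$.* Fix $\xi$, $\zeta$ and the short labels of $B_t$ and $B_{t+1}$. This fixes $N_t$, $N'$, $N_{t+1}$, $\eta$, $\theta_t$, $\theta_{t+1}$, $\nu_t$ and $\nu_{t+1}$. So $H$ depends only on the position of $z$ inside $B_{t+1}$. The table shows that it is simple in every case. Note that $\theta_{t+1}=1$ forces $\eta=0$.

| $(\theta_t,\theta_{t+1})$ | $\eta$ | $H$ | Simple by |
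|---|---|---|---|
| $(0,0)$ | any | $0$ | definition |
| $(1,1)$ | $0$ | $g_{N_t}-g_{N'}$ on $N'$ | Lemma 2(a) |
| $(1,0)$ | $1$ | $g_{N_t}-\nu(U(N'))$ on $N'$ | Lemma 2(c) |
| $(1,0)$ | $0$ | $(g_{N_t}-g_{N'})+(g_{N'}+5\nu_t)$ on $N'$ | Lemma 2(a), 2(b), (G3) |
| $(0,1)$ | $0$ | $5\nu_t-g_{N_{t+1}}$ on $N_{t+1}$ | Lemma 2(b), (G3) |

*The events (E2) generate $\mathbb E_\xi D$.* Let $\alpha=1$ if $N_{t+1}$ exists and its tail differs from that of $B_{t+1}$. Let $\beta=1$ if, in addition, the two tails have the same compressed form. Otherwise these indicators are $0$. The indicator $\alpha$ does not depend on $\xi$, and $\mathbb E_\xi\beta\le\varepsilon\alpha$. We claim that, for all $z$ and $\xi$,
$$D\ge5(\varepsilon\alpha-\beta)\nu_t.\tag{2}$$
There are three cases.

1. Let $\chi_t=1$. By (H1), $N'$ has the long label and the tail of $B_{t+1}$, so $\alpha=\beta=0$. If $\eta=0$, then $\chi_{t+1}=1$ and $D=0$. If $\eta=1$, then $D=(1-\rho_{t+1})\nu_{t+1}\ge0$.
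2. Let $\chi_t=\chi_{t+1}=0$. Then $\mathbb E_\zeta Q\ge-10\varepsilon\nu_t$. We have $\nu_{t+1}\le\nu_t$ by (G3), and $\rho_t-\rho_{t+1}=15\varepsilon$. Hence $D\ge5\varepsilon\nu_t$.
3. Let $\chi_t=0$ and $\chi_{t+1}=1$. If the two tails were equal, the parent of $N_{t+1}$ would be near by (G1) and would have the long label of $B_t$ by (H2). This would give $\chi_t=1$. Hence $\alpha=\beta=1$. Since $\rho_t\ge15\varepsilon$, we get $D\ge(\rho_t-5)\nu_t\ge5(\varepsilon-1)\nu_t$.

This proves (2). Now write
$$\mathbb E_\xi D=\mathbb E_\xi\bigl(D-5(\varepsilon\alpha-\beta)\nu_t\bigr)+5(\varepsilon\alpha-\mathbb E_\xi\beta)\nu_t.$$
For each $\xi$, the expression averaged in the first term is nonnegative by (2). By (H1), it is constant on each set of (E2) with this $t$ and $\xi$. These sets partition $R$, so they generate it.

The second term is nonnegative and depends only on the line of $B_t$ and the tail of $B_{t+1}$. It is therefore constant on each set of (E2) with this $t$ and $\xi=0$, and these sets generate it.

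Thus $\mathcal E_\lambda$ generates $g_R=\Phi_L+\sum_{t<L}(\Phi_t-\Phi_{t+1})$. ∎

## 5. A near-linear formulation

**Theorem 4.** *For $2\le m\le n$, the set $K_{n,m}$ has a formulation with $O(n\log^{11}m)$ variables and constraints. It can be constructed deterministically in time polynomial in $n$.*

**Proof.** We split the function (1) into terms covered by Theorem 3, count the resulting events, and then write the linear system.

*Splitting.* A *dyadic interval* is an interval $J=(i2^k,(i+1)2^k]\subseteq(0,n]$. If $|J|\ge2$, we denote its halves by $J'$ and $J''$.

Fix a state $(a,b,X)$. Let $c$ be the unique element of $[a,b]$ divisible by the highest power of two, with $c=0$ if $a=0$. The maximal dyadic intervals contained in $(a,b]$ partition it. The endpoints of a dyadic interval are divisible by a higher power of two than its interior points. So each maximal interval $I=(k,k']$ is either *left* ($k'\le c$) or *right* ($k\ge c$). Moreover,
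$$k-a<|I|\ \text{ if $I$ is left},\qquad b-k'<|I|\ \text{ if $I$ is right}.\tag{3}$$
To see this, suppose that $I$ is left and $k-|I|\ge a$. By maximality, $k$ is a multiple of $2|I|$ and $b<k+2|I|$. Then $k<c<k+2|I|$, which contradicts the choice of $c$. The right case is symmetric.

Now fix $A$ and $S$, with staircase $\varphi$ as in (1). Put $e(J)=|A\cap J|-|X\cap J|$ and $\varphi_0(x)=x^+$. Since
$$\delta_{\varphi_0}(e(J),e(J'))=e(J')^++e(J'')^+-e(J)^+,$$
summing over dyadic intervals gives
$$|(A\cap(a,b])\setminus X|=\sum_{J\subseteq(a,b],\ |J|\ge2}\delta_{\varphi_0}(e(J),e(J'))+\sum_{I\text{ maximal}}e(I)^+.$$
Define
$$u(k)=A(k)-|X\cap(a,k]|\quad(a\le k\le c),\qquad w(k)=A(k)-m+|X\cap(k,b]|\quad(c\le k\le b).$$
Across a left interval $I$, the function $u$ changes by $e(I)$, and the same holds for $w$ across a right interval. Also $u(a)=A(a)$, $w(b)=A(b)-m$, and $w(c)-u(c)=|X|-m\le0$. Telescoping in (1) yields
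$$\begin{aligned}
F_{A,S}(v(\omega))={}&\sum_{J\subseteq(a,b],\ |J|\ge2}\delta_{\varphi_0}(e(J),e(J'))+\sum_{(k,k']\text{ left}}\delta_\varphi(u(k'),u(k))\\
&+\delta_\varphi(w(c),u(c))+\sum_{(k,k']\text{ right}}\delta_\varphi(w(k'),w(k)).
\end{aligned}\tag{4}$$

*Counting.* Each term of (4) belongs to an *object*: a dyadic interval in one of its three roles, or a point $c$. The set of states in which a given object contributes does not depend on $(A,S)$. Each of the two arguments of its term is a constant depending on $A$, plus or minus a *counter*. The counter is a number of jobs of $X$ and does not depend on $(A,S)$.

Let the *scale* $\ell$ of an object be the length of the interval, or the largest power of two dividing $c\ge1$. Both counters are at most $\min(m,2\ell)$. This is immediate for $J$ and follows from (3) for left and right intervals. For $c$ it follows from $c-\ell<a\le b<c+\ell$. For the single object $c=0$, the counters are at most $m$.

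For each object, apply Theorem 3 with $M$ the least power of two exceeding this bound. A counter $x$ that occurs with a minus sign is replaced by $M-1-x$. For each set of $\mathcal E_{\log M}$, create the event that the object contributes and its pair of counters lies in that set. By (4), the resulting family $\mathcal E$ of sets of states generates every function (1).

There are at most $4n/\ell$ objects of scale $\ell$, so
$$|\mathcal E|=O\Bigl(m+\sum_{\ell=1,2,4,\dots}\frac n\ell\min(m,\ell)\Bigr)\log^{10}m=O(n\log^{11}m).$$

*The system.* We follow Yannakakis (1991). Let $V$ be the linear span of the vectors
$$\hat v(\omega)=\bigl(v(\omega),([\omega\in E])_{E\in\mathcal E}\bigr).$$
With one variable $y_E$ for each event, consider
$$(r,p,C,y)\in V,\qquad r,p,C,y\ge0,\qquad r_1\le\dots\le r_n,\qquad C_1\le\dots\le C_n.\tag{5}$$
At most $3n+|\mathcal E|$ equations define $V$, so (5) has the required size.

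Every $\hat v(\omega)$ satisfies (5). By Lemma 1, the projection of (5) therefore contains $K_{n,m}$.

Conversely, for each $(A,S)$ there are coefficients $\gamma_E\ge0$ such that $F_{A,S}(r,p,C)=\sum_E\gamma_Ey_E$ holds at every $\hat v(\omega)$. This linear identity then holds throughout $V$. So every solution of (5) has $F_{A,S}\ge0$ for all $(A,S)$, and it projects into $K_{n,m}$ by Lemma 1.

Finally, equations for $V$ are given by a basis of the kernel of the matrix $\sum_\omega\hat v(\omega)\hat v(\omega)^{\mathsf T}$. For fixed $a$ and $b$, each coordinate of $\hat v$ depends only on the sizes of the intersections of $X$ with at most two intervals. Each entry of the matrix is thus a sum of polynomially many products of binomial coefficients. The matrix and its kernel can be computed in polynomial time. ∎

## 6. Consequences for classical criteria

Consider $P|pmtn,r_j|f$ with $2\le m\le n$, and assume as Prot et al. do that some optimal schedule has $C_1\le\dots\le C_n$.

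a) Let $f$ be $\sum f_j$ or $\max f_j$, where the $f_j$ are non-decreasing, convex and piecewise linear, with $k$ pieces in total. By Theorem 4, the problem is a linear program with $O(n\log^{11}m+k)$ variables and constraints. For $\sum w_jC_j$, $\sum w_jT_j$ and $L_{\max}$, this is $O(n\log^{11}m)$. A schedule is recovered from the optimal $C$ by Horn's algorithm. Since $r$ and $p$ are variables of (5), they may also be decision variables, provided that the order of the jobs is kept.

b) For $n\ge2m$, Theorem 2 rules out size $o(n\log m)$ already for $\sum T_j$ without release dates, as long as the due dates enter only through the objective.

c) For $n\ge2m$, Theorem 1 shows that a formulation of size $o(nm)$ cannot be a linear image of the flows of an uncapacitated network that depends only on $n$ and $m$.

## 7. Conclusion

For $n\ge2m\ge4$, the size $O(nm)$ given by permutation flow shop-like schedules is the best possible for flow formulations. Among all linear formulations, the smallest size lies between $\Omega(n\log m)$ and $O(n\log^{11}m)$.

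The exponent of $\log m$ remains open, and we have not tried to optimize it. Our bound improves on $nm$ only for very large $m$, and we have not shown that the equations of (5) can be chosen sparse. A simple sparse formulation of near-linear size would be of practical interest.

It is also open whether near-linear size is possible for uniform machines, or when the prescribed order of the completion times differs from that of the release dates.
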